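# A Square-Root Law for Time Packing under Channel Shortening Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strictly bandlimited faster-than-Nyquist (time-packed) transmission of independent, equiprobable symbols, received by a channel-shortening detector of memory $L$. The figure of merit is the generalized mutual information, with the pulse, the front end and the target response all free. For every fixed zero-mean constellation that is real or proper, we determine the best spectral efficiency up to constant factors, at all packing factors, memories and signal-to-noise ratios (SNRs). With the best packing factor it is of order $\min\{\ln(1+\mathrm{SNR}),\sqrt{L+1}\}$. A large spectral efficiency $\eta$ thus costs $\exp(\Theta(\eta^2))$ trellis states. For square $U$-QAM with $L\ge\ln^2U$ and high SNR, a trellis of $S=U^L$ states supports $\frac\pi2\sqrt{\ln S}$ nat/s/Hz, with relative error $O(1/\sqrt{\ln U})$. The main step is a finite-alphabet converse that holds for every front end and target response. It also bounds what QAM can gain over the Gaussian design on intersymbol interference channels with a Lipschitz log-spectrum.

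## I. Introduction

Faster-than-Nyquist signaling raises the spectral efficiency by sending symbols more often, without enlarging the constellation [1], [2]. Under optimal detection a small alphabet is no obstacle, since even binary symbols approach the Gaussian rate as the symbol time shrinks [3]. The price is severe intersymbol interference (ISI). Time packing [4] therefore fixes the detector complexity first and then chooses the symbol time.

A standard way to limit the complexity is channel shortening [5], in which a linear filter feeds a trellis of memory $L$. Rusek and Prlja [6] found the shortening detector that maximizes the mismatched achievable information rate (AIR) of [7], [8] for Gaussian inputs. Modenini, Rusek and Colavolpe [9] then optimized the transmit filter and proposed a joint optimization of pulse and symbol time. They noted that the problem is hard for discrete alphabets, and showed by simulation that the Gaussian design works well for them.

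Later analyses such as [10], [11] retain the Gaussian assumption. For finite constellations, the best packing under a complexity constraint has been explored numerically [12], [13]. A recent study of a receiver with decision feedback also finds that tighter packing need not help when complexity is limited [14]. These works evaluate particular receivers. We know of no earlier upper bound that captures the effect of $L$ over all shortening detectors with a finite alphabet. The Gaussian formula does not provide one, because a detector can exploit discreteness.

This paper answers the following question: *how much spectral efficiency can a given constellation deliver with memory $L$, when the symbol time, the pulse and the shortening detector are all optimized?* For strictly bandlimited pulses and unlimited SNR, the answer is of order $\sqrt L$. For large square QAM with $L\ge\ln^2U$ we also find the leading constant.

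Two ingredients have precedents. The Gaussian rate is the negative logarithm of a prediction error, and Rosenblatt [15] determined the exponential decay of that error for spectra supported on an arc. Our converse introduces an auxiliary observation, as do genie-receiver converses for mismatched memoryless channels [16]. The new step is to correlate the noise of this observation with part of the data, so that the detector's own self-interference favors a wrong sequence.

Our bounds concern the AIR used in [6], [9]. They do not cover decision feedback, nonquadratic metrics, symbolwise rates computed from soft outputs, or dependent input symbols. For a fixed constellation we obtain the order of growth but not the exact constant.

Section II gives the model, and Section III states the square-root law. Section IV treats a fixed packing factor. Section V gives the sharp constant and turns to general ISI channels. Examples and conclusions follow in Sections VI and VII. All proofs are in the appendices.

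## II. Preliminaries

Rates are in nats, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.

### A. System Model

The symbols $u_k$ are independent and uniform on a constellation $\mathcal U$ of $U$ points, with mean zero, unit variance and peak amplitude $\rho$. The constellation is either real or proper ($\mathbb Eu_k^2=0$). This includes the usual PAM, PSK and APSK formats. *Square QAM* means $U=M^2$ with $M$ even. Its spacing is $d=\sqrt{6/(U-1)}$, and $\rho^2<3$.

The channel is
$$\boldsymbol y=\boldsymbol v\star\boldsymbol u+\boldsymbol w,$$
where $\boldsymbol w$ is white circular Gaussian noise of unit variance. The frequency response $V(\omega)$ includes the transmit filter and is bounded and piecewise continuous. Put $\sigma=\ln(1+|V|^2)$.

A *shortening detector of memory $L$* consists of a square-integrable front end $B(\omega)$, with output $\boldsymbol z$, and a real target response $G(\omega)=\sum_{|k|\le L}g_ke^{-jk\omega}$. The target may change sign. A candidate $\boldsymbol a\in\mathcal U^n$ receives the score
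$$Q(\boldsymbol a)=2\,\mathrm{Re}\,\boldsymbol a^\dagger\boldsymbol z-\boldsymbol a^\dagger\boldsymbol G\boldsymbol a,\qquad \boldsymbol G=[g_{i-k}].$$
The trellis has $S=U^L$ states. The AIR, or generalized mutual information, is
$$I_{\rm AIR}=\lim_{n\to\infty}\frac1n\,\mathbb E\Big[Q(\boldsymbol u)-\ln\Big(U^{-n}\sum_{\boldsymbol a}e^{Q(\boldsymbol a)}\Big)\Big].\tag{1}$$
The limit exists because the expectation is additive in $n$ up to a bounded term.

Time-varying front ends and banded targets give nothing more. A block detector can be repeated periodically and averaged over its shifts, and (1) is concave in $Q$.

For Gaussian inputs the largest AIR is [6]
$$I_L(V)=-\ln c,\qquad c=\min_T\langle|T|^2e^{-\sigma}\rangle,\tag{2}$$
where $T=1+t_1e^{-j\omega}+\dots+t_Le^{-jL\omega}$. It is attained by the *Gaussian design* $G=|T|^2/c-1$, $B=(G+1)V^*e^{-\sigma}$. By Fejér–Riesz factorization, every nonzero trigonometric polynomial $q\ge0$ of degree at most $L$ satisfies
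$$I_L(V)\ge\langle\ln q\rangle-\ln\langle qe^{-\sigma}\rangle.\tag{3}$$

### B. Problem Formulation

The packing factor $\tau\in(0,1]$ is the product of the symbol time and the two-sided bandwidth. The admissible responses are those with
$$V(\omega)=0\quad(\pi\tau<|\omega|\le\pi),\qquad\langle|V|^2\rangle\le\tau\,\mathsf{snr}.$$
The *flat pulse* has $|V|^2=\mathsf{snr}$ throughout the band.

Let $I^\star(\tau,L,\mathsf{snr})$ be the supremum of (1) over admissible $V$ and all detectors of memory $L$. We seek the spectral efficiencies
$$\eta(\tau,L,\mathsf{snr})=\frac{I^\star(\tau,L,\mathsf{snr})}{\tau},\qquad \eta^\star(L,\mathsf{snr})=\sup_{0<\tau\le1}\eta(\tau,L,\mathsf{snr}).$$

## III. The Square-Root Law

**Theorem 1.** *For every constellation as in Section II there are $c_1,c_2>0$, depending only on the constellation, such that for all $\tau\in(0,1]$, $L\ge0$ and $\mathsf{snr}>0$,*
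$$c_1\le\frac{\eta(\tau,L,\mathsf{snr})}{\min\{\ln(1+\mathsf{snr}),\ 1+L\tau,\ 1/\tau\}}\le c_2.\tag{4}$$
*Consequently,*
$$c_1\le\frac{\eta^\star(L,\mathsf{snr})}{\min\{\ln(1+\mathsf{snr}),\ \sqrt{L+1}\}}\le2c_2.\tag{5}$$
*The flat pulse attains both lower bounds, with $\tau=(L+1)^{-1/2}$ in (5).*

Appendix B contains the proof.

The three terms in (4) are the limits set by noise, memory and alphabet. Tighter packing relaxes the third but tightens the second. With a fixed constellation, a large spectral efficiency $\eta$ therefore requires memory of order $\eta^2$, whatever the power and the pulse. That order also suffices when $\ln(1+\mathsf{snr})\ge\eta/c_1$.

The reason lies in the stopband. The front end receives no signal there, so any nonzero target response creates interference that it cannot cancel. A good target must be large in the band and small outside it, and its degree limits this contrast.

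## IV. Interlude: A Fixed Packing Factor

For square QAM the memory limit can be located to first order. Define
$$J=2L\ln\sec(\pi\tau/2).$$

**Theorem 2.** *For every square QAM, $0<\tau<1$, $L\ge0$ and $\mathsf{snr}>0$,*
$$I^\star\le\min\big\{\ln U,\ J+60(1+J)^{1/3}\sec(\pi\tau/2)\big\}.$$
*If $\ln(1+\mathsf{snr})\ge2L\tan(\pi\tau/2)$, the flat pulse and the Gaussian design achieve*
$$I_{\rm AIR}\ge\min\{\ln U,J\}-6.$$

Appendix C contains the proof.

As soon as $\tau<1$, a fixed memory thus imposes a ceiling on the rate that neither more power nor a larger square QAM can lift.

## V. Further Applications of the Converse

### A. The Sharp Constant for Large QAM

**Theorem 3.** *There is an absolute constant $C$ such that, for every square QAM, every $L\ge\ln^2U$ and every SNR with $\ln(1+\mathsf{snr})\ge4\sqrt{\ln S}$,*
$$\Big|\eta^\star(L,\mathsf{snr})-\frac\pi2\sqrt{\ln S}\Big|\le C\sqrt{\frac{\ln S}{\ln U}}.$$
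*The upper bound on $\eta^\star$ holds at every SNR. The lower bound is attained at $\tau=\frac2\pi\sqrt{(\ln U)/L}$.*

Appendix D contains the proof.

In this regime, and for large $U$, the leading term depends only on the number of states. Some condition relating $L$ and $U$ is needed, since orthogonal signaling with a growing constellation uses a single state.

### B. General ISI Channels

Now let $V=HP$, where $H$ is a given channel and the transmit filter satisfies $\langle|P|^2\rangle=1$. Both are bounded and piecewise continuous. Let $I^{\rm G}=\sup_PI_L(HP)$, which is the quantity optimized in [9]. Let $I^{\rm QAM}$ be the supremum of (1) over $P$ and all detectors of memory $L$, for a given square QAM.

**Theorem 4.** *Suppose that $\ln(1+|H|^2)$ is $\Lambda$-Lipschitz on the circle, with $\Lambda\ge\max\{L,2\}$. Then, for an absolute constant $C$,*
$$\min\{\ln U,I^{\rm G}\}-5\le I^{\rm QAM}\le\min\{\ln U,\ I^{\rm G}+C\sqrt\Lambda\ln\Lambda\}.$$
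*The lower bound uses only transmit filters and detectors designed for Gaussian inputs.*

Appendix E contains the proof.

## VI. Examples

By Theorem 2, at high SNR and with a sufficiently large QAM, each unit of memory is asymptotically worth $2\log_2\sec(\pi\tau/2)$ bits per symbol. This is $3.39$ bits at $\tau=0.8$ and exactly one bit at $\tau=1/2$. At the value $\tau=0.48$ used in [9] it is $0.91$ bits.

With $\eta^\star$ expressed in bit/s/Hz, Theorem 3 gives
$$\log_2S\sim\frac{4\ln2}{\pi^2}(\eta^\star)^2\approx0.281\,(\eta^\star)^2\qquad(U\to\infty).$$
By comparison, orthogonal signaling with the flat pulse reaches $\eta$ bit/s/Hz with $O(2^\eta)$ points and no trellis.

For Theorem 4, let $\ln(1+|H|^2)=L\,s(\omega)$ with a fixed positive Lipschitz profile $s$. Then $I^{\rm G}$ grows linearly in $L$. Redesigning the filters and the target for QAM gains at most $O(\sqrt L\ln L)$.

The constants in our converses are large. These statements describe scaling, and they do not replace simulation at $L=1$ or $2$.

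## VII. Conclusion

For strictly bandlimited pulses and independent symbols from a fixed constellation, the best high-SNR spectral efficiency of channel shortening, measured by the AIR, grows as the square root of the memory. Pulse optimization cannot change this order. For large square QAM with $L\ge\ln^2U$, the limit is asymptotic to $\frac\pi2\sqrt{\ln S}$. Whether the same constant holds for every fixed proper constellation remains open.

## Appendix A: Two Lemmas

We use the following bound twice. If $x$ is uniform on an $m\times m$ grid of spacing $d$, then for all $\theta\in\mathbb C$ and $D>0$,
$$\mathbb E\,e^{-|x-\theta|^2/D}\le\Big(\frac1m+\frac{\sqrt{\pi D}}{md}\Big)^2.\tag{6}$$
Indeed, in each coordinate the sum of the Gaussian over the grid is at most its maximum plus $1/d$ times its integral.

### Achievability

**Lemma 1.** *For every $V$, some detector of memory $L$ achieves $I_{\rm AIR}\ge\min\{1,I_L(V)\}/(32\rho^4)$. For square QAM, the Gaussian design achieves $I_{\rm AIR}\ge\min\{\ln U,I_L(V)\}-3-\ln3$.*

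*Proof.* Let $T$ attain (2), and let $\hat{\boldsymbol u}$ be $\boldsymbol y$ filtered by $V^*e^{-\sigma}$. The error $\boldsymbol u-\hat{\boldsymbol u}$ has spectrum $e^{-\sigma}$. For $s>0$ and $\tilde c\ge c$, take
$$G=s(|T|^2/\tilde c-1),\qquad B=s|T|^2V^*e^{-\sigma}/\tilde c.$$
Up to terms independent of $\boldsymbol a$, and $O(L)$ edge terms that do not affect (1),
$$Q(\boldsymbol a)=s\sum_{k=L+1}^n\Big(|a_k|^2-\frac{|(\boldsymbol t\star(\boldsymbol a-\hat{\boldsymbol u}))_k|^2}{\tilde c}\Big).$$
At $\boldsymbol a=\boldsymbol u$ each summand has mean $1-c/\tilde c\ge0$. The $k$th convolution equals $a_k$ minus a function of $\boldsymbol y$ and earlier symbols. Averaging $e^Q$ over $a_n,a_{n-1},\dots$ in turn gives
$$I_{\rm AIR}\ge-\ln\sup_\theta\mathbb E\,e^{sZ_\theta},\qquad Z_\theta=|u|^2-|u-\theta|^2/\tilde c.$$

For QAM take $s=1$ and $\tilde c=c$. By (6) and $Md\ge\sqrt6$, the supremum is at most $3e^3\max\{1/U,c\}$.

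In general, put $\delta=\min\{1,I_L(V)\}$ and $1/\tilde c=1+\delta$. Then $Z_\theta$ has mean at most $-\delta-|\theta|^2$ and range at most $\delta\rho^2+8\rho|\theta|$. Hoeffding's lemma gives
$$\ln\mathbb E\,e^{sZ_\theta}\le-s\delta-s|\theta|^2+s^2\big(\delta^2\rho^4/4+16\rho^2|\theta|^2\big).$$
For $s=1/(16\rho^4)$ this is at most $-s\delta/2$. ∎

### The cyclic model

Changing $\boldsymbol z$ by $\boldsymbol\xi$ changes the bracket in (1) by at most $4\rho\|\boldsymbol\xi\|_1$. Hence $I_{\rm AIR}$ is continuous in $B\in L^2$, and for upper bounds we may take $B$ to be a trigonometric polynomial. Put $A=BV$.

We may also replace all filters by $n\times n$ circulants whose eigenvalues are the responses at the discrete Fourier transform (DFT) frequencies, so that
$$\boldsymbol z=\boldsymbol A\boldsymbol u+\boldsymbol B\boldsymbol w.$$
This alters a bounded number of entries of $\boldsymbol G$, and it alters $\boldsymbol z$ by a vector of mean energy $o(n)$. The last claim is clear for trigonometric polynomials. It follows for $A$ by $L^2$ approximation and convergence of Riemann sums.

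Let $I_n$ be the normalized expectation in (1) for this model, so $I_n\to I_{\rm AIR}$. Write $\langle\cdot\rangle_n$ for the average over the DFT frequencies and $\mathsf H$ for entropy. For any random $\boldsymbol u'\in\mathcal U^n$, Gibbs' variational inequality, applied to its law given $\boldsymbol z$, yields
$$nI_n\le n\ln U-\mathsf H(\boldsymbol u'|\boldsymbol z)-\mathbb E[Q(\boldsymbol u')-Q(\boldsymbol u)].\tag{7}$$
Taking $\boldsymbol u'=\boldsymbol u$ gives
$$I_{\rm AIR}\le\min\{\ln U,\langle\sigma\rangle\}.\tag{8}$$
We shall construct competitors $\boldsymbol u'$ that score as well as $\boldsymbol u$ and have large conditional entropy.

### Resampling

Let $\boldsymbol x$ have $n$ i.i.d. finite-valued entries of mean zero and variance at most one, and let $X$ be its unitary DFT. Let $R(D)$ be the rate-distortion function of one entry under squared error.

An *$r$-dither*, for $0<r\le1$, is a complex vector whose real and imaginary coordinates are i.i.d. uniform on $[-r,r]$. Let $\mathcal E$ be a set of DFT frequencies. Let $(N(\omega))_{\omega\in\mathcal E}$ be the image of an $r$-dither, independent of $\boldsymbol x$, under a matrix with orthonormal rows. For deterministic gains $\gamma(\omega)\ne0$, observe
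$$Y(\omega)=\gamma(\omega)X(\omega)+N(\omega),\qquad\omega\in\mathcal E.$$
To *resample* $\boldsymbol x$ is to draw $\boldsymbol x'$ from the law of $\boldsymbol x$ given $Y$, using fresh randomness. Put $\Sigma(\omega)=\mathbb E\,\mathrm{var}(X(\omega)|Y)$.

**Lemma 2.** *The pairs $(\boldsymbol x',Y)$ and $(\boldsymbol x,Y)$ have the same law, and the following hold.*

*(a) $\mathbb E[(X'-X)^*X]=-\Sigma$ and $\mathbb E|X'-X|^2=2\Sigma$. On $\mathcal E$, $\mathbb E[(X'-X)^*N]=\gamma\Sigma$.*

*(b) $\Sigma\le\mathrm{var}(x_1)$ everywhere, and $\Sigma\le|\gamma|^{-2}$ on $\mathcal E$.*

*(c) $I(\boldsymbol x;Y)\le\sum_{\mathcal E}\ln\big(\pi e(1+|\gamma|^2)/(4r^2)\big)$.*

*(d) Fix the law of $x_1$ and a bounded, piecewise continuous function $W\ge1$. If $\limsup_n\langle W\Sigma\rangle_n\le\alpha$, where $\alpha>0$, then*
$$\liminf_n\tfrac1nI(\boldsymbol x;Y)\ge R\big(\alpha e^{-\langle\ln W\rangle}\big).$$

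*Proof.* Given $Y$, the vectors $\boldsymbol x$ and $\boldsymbol x'$ are independent with the same law. This gives the first two identities in (a), and also $\mathbb E[(X'-X)^*Y]=0$, which gives the third.

For (b), use the estimators $0$ and $Y/\gamma$, noting that $\mathbb E|N|^2\le1$.

For (c), write $I=h(Y)-h(N)$ and bound $h(Y)$ by Gaussian entropies. The Zamir–Feder inequality [17] implies that $k$ orthonormal linear forms in i.i.d. real variables of differential entropy $h_0$ have joint entropy at least $kh_0$. Hence $h(N)\ge|\mathcal E|\ln(4r^2)$.

For (d), choose a positive trigonometric polynomial $W'\le W$, of some degree $m$, with $\langle\ln W'\rangle$ arbitrarily close to $\langle\ln W\rangle$. Factor it as $W'=e^{\langle\ln W'\rangle}|T|^2$, with $T$ causal and $t_0=1$. Filter $\boldsymbol x-\mathbb E[\boldsymbol x|Y]$ cyclically by $T$. The result has mean energy $n\langle|T|^2\Sigma\rangle_n$. For $k>m$, its $k$th entry is $x_k$ minus a function of $(Y,x_1,\dots,x_{k-1})$. Since $R$ is convex and nonincreasing,
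$$I(\boldsymbol x;Y)=\sum_kI(x_k;Y,x_1,\dots,x_{k-1})\ge(n-m)\,R\Big(\frac n{n-m}\langle|T|^2\Sigma\rangle_n\Big).$$
Let $n\to\infty$ and use the continuity of $R$ on $(0,\infty)$. ∎

## Appendix B: Proof of Theorem 1

The main part is the following converse.

**Proposition 1.** *There is a constant $C_\rho$, increasing in $\rho$, such that if $C_\rho\tau(1+L\tau)\le1$, then $I^\star\le C_\rho\tau(1+L\tau)$ at every SNR.*

*Proof.* By Jensen's inequality, deleting the noise from $\boldsymbol z$ cannot lower (1). We therefore take $\boldsymbol z=\boldsymbol A\boldsymbol u$, where $A$ is any bounded, piecewise continuous response vanishing outside the band.

For a real constellation, the taps of $A$ and $G$ may be replaced by their real parts. This preserves the band, which is symmetric. Two independent copies of that system, in phase and in quadrature, have twice the AIR. After rescaling they form a proper constellation with the same $\rho$. It thus suffices to treat proper constellations.

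Set
$$K=32\rho^2,\qquad r=\frac1{3\rho},\qquad\ell=\ln\frac{65\pi e}{4r^2},\qquad C_\rho=10K^2\ell,$$
$$\beta=K\tau,\qquad\lambda=4K\ell+10L\beta.$$
Then $\beta\lambda\le C_\rho\tau(1+L\tau)\le1$. In particular $2\tau<\beta<1/2$.

The proof has four steps.

*Step 1: splitting the block.* Use block length $2n$, and let $\boldsymbol x$ and $\boldsymbol b$ hold the even and odd symbols. In this ordering,
$$\boldsymbol A=\begin{pmatrix}\boldsymbol A_0&\boldsymbol A_1\\ \boldsymbol A_2&\boldsymbol A_0\end{pmatrix},\qquad\boldsymbol G=\begin{pmatrix}\boldsymbol G_0&\boldsymbol G_1\\ \boldsymbol G_1^\dagger&\boldsymbol G_0\end{pmatrix},$$
with circulant blocks. Since $\tau<1/2$ there is no aliasing in $A$, and $|A_0(\omega)|=|A_1(\omega)|=|A(\omega/2)|/2$. These vanish outside $\mathcal P=\{|\omega|\le2\pi\tau\}$.

The response $G_1(\omega)=\sum_ig_{2i-1}e^{-ji\omega}$ has the modulus of a polynomial of degree at most $L$ in $e^{j\omega}$. Let $|G_1|$ attain its maximum $G_{\max}$ at $\omega_*$, and let $\mathcal I$ be the arc $|\omega-\omega_*|\le\pi\beta$. If $G_{\max}>0$, we have the Remez-type estimate
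$$\big\langle1_{\mathcal I}\ln(G_{\max}/|G_1|)\big\rangle\le5L\beta^2.\tag{9}$$

To prove it, write $|G_1(\omega_*+\omega)|=|\Phi(e^{j\omega})|$, where $\Phi$ has degree at most $L$ and no zeros in the open unit disc. Put $\theta=\pi\beta$. For $|\zeta|\ge1$ we have $|e^{-\theta}-\zeta|^2\ge e^{-\theta}|1-\zeta|^2$. Hence
$$\ln\big(G_{\max}/|\Phi(e^{-\theta})|\big)\le L\theta/2.$$
The left side is the Poisson integral of the nonnegative function $\ln(G_{\max}/|\Phi|)$. The Poisson kernel $\sinh\theta/(\cosh\theta-\cos\omega)$ is at least $1/\theta$ for $|\omega|\le\theta$. So the left side of (9) is at most $L\theta^2/2\le5L\beta^2$.

*Step 2: a coupling.* Let $\Delta(\omega)=(1-|\omega|/(2\pi\beta))^+$, extended periodically. Its Fourier coefficients are nonnegative and sum to one. Put
$$F(\omega)=\tfrac14\big[\Delta(\omega)+\Delta(\omega-\omega_*)\big].$$
Then $F\ge1/8$ on $\mathcal P\cup\mathcal I$, and $\{F>0\}$ has normalized measure at most $4\beta$. The taps of $F$ satisfy $\sum(|\mathrm{Re}f_k|+|\mathrm{Im}f_k|)\le1$. The circulant $\boldsymbol F$ is therefore the mean of a random matrix $\boldsymbol\Pi$ that is a cyclic shift times one of $\pm1,\pm j$. Any unused probability is split equally between $\pm\boldsymbol I$.

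Let $\boldsymbol\upsilon$ be an $r$-dither independent of $\boldsymbol\Pi$. Then $\boldsymbol\Pi\boldsymbol\upsilon$ is also an $r$-dither. Replace each of its entries $\xi$, independently, by $a\in\mathcal U$ with probability $(1+2\,\mathrm{Re}\,a\xi^*)/U$. These probabilities are nonnegative and sum to one, and by properness the conditional mean is $\xi$. The resulting vector $\boldsymbol b'$ is uniform on $\mathcal U^n$ and satisfies
$$\mathbb E[\boldsymbol b'|\boldsymbol\upsilon]=\boldsymbol F\boldsymbol\upsilon.\tag{10}$$

*Step 3: the competitor.* Let $\mathcal E$ consist of the DFT frequencies with $F>0$. Take $|\gamma|=e^{\lambda/2}$ on $\mathcal P$ and $|\gamma|=8$ elsewhere. Choose the phase of $\gamma$ so that $\gamma(A_1-G_1)\ge0$. The noise $N$ will be the DFT of a dither, restricted to $\mathcal E$. Now proceed in this order:

1. Resample $\boldsymbol b$ with a fresh dither, obtaining $\boldsymbol b'$.
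2. Draw $\boldsymbol\upsilon$ given $\boldsymbol b'$ from the joint law of Step 2.
3. Resample $\boldsymbol x$ with the dither $\boldsymbol\upsilon$, obtaining $\boldsymbol x'$.

The dither $\boldsymbol\upsilon$ is independent of $\boldsymbol x$. The two resamplings therefore have the same law, and in particular the same $\Sigma$. Let $\boldsymbol u'=(\boldsymbol x',\boldsymbol b')$. Each half depends on earlier variables only through its own observation, so the chain rule gives
$$2n\ln U-\mathsf H(\boldsymbol u'|\boldsymbol z)\le2I(\boldsymbol x;Y).\tag{11}$$
By Lemma 2(c),
$$\limsup_n\tfrac1nI(\boldsymbol x;Y)\le2\tau\lambda+4\beta\ell\le3\tau\lambda.\tag{12}$$

Put $\boldsymbol e=\boldsymbol x'-\boldsymbol x$. The terms in $\boldsymbol G_0$ cancel in expectation, and $\boldsymbol x$ is centered and independent of $(\boldsymbol b,\boldsymbol b')$. Hence
$$\tfrac12\mathbb E[Q(\boldsymbol u')-Q(\boldsymbol u)]=\mathrm{Re}\,\mathbb E\big[\boldsymbol e^\dagger\boldsymbol A_0\boldsymbol x+(\boldsymbol b'-\boldsymbol b)^\dagger\boldsymbol A_0\boldsymbol b+\boldsymbol e^\dagger\boldsymbol A_1(\boldsymbol b-\boldsymbol b')+\boldsymbol e^\dagger(\boldsymbol A_1-\boldsymbol G_1)\boldsymbol b'\big].$$
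By Lemma 2(a) and Cauchy–Schwarz, the first three terms sum to at least $-4n\langle|A_1|\Sigma\rangle_n$. Given $\boldsymbol\upsilon$, the vectors $\boldsymbol e$ and $\boldsymbol b'$ are independent. By (10) and Lemma 2(a), the last term thus equals $n\langle F|\gamma||A_1-G_1|\Sigma\rangle_n$.

On $\mathcal P$ we have $F|\gamma|\ge4$. On $\mathcal I\setminus\mathcal P$ we have $F|\gamma|\ge1$ and $A_1=0$. The triangle inequality now eliminates the front end:
$$\frac1{2n}\mathbb E[Q(\boldsymbol u')-Q(\boldsymbol u)]\ge\big\langle\Sigma\,|G_1|\,(1_{\mathcal I}-5\cdot1_{\mathcal P})\big\rangle_n.\tag{13}$$

*Step 4: the competitor scores well.* Suppose that the left side of (13) is negative for all large $n$. Then $G_{\max}>0$, and Lemma 2(b) gives
$$\langle\Sigma|G_1|1_{\mathcal I}\rangle_n\le(10\tau+o(1))\,G_{\max}e^{-\lambda}.$$
Take $W=1+e^\lambda1_{\mathcal I}|G_1|/G_{\max}$. Then $\limsup\langle W\Sigma\rangle_n\le1+10\tau$. By (9) and the choice of $\lambda$,
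$$\langle\ln W\rangle\ge\beta\lambda-5L\beta^2\ge\beta\lambda/2+10\tau.$$

Next, $R(D)\ge(1-D)/(2\rho^2)$. Indeed, a reconstruction $\hat x$ with distortion at most $D$ satisfies $\mathbb E|\mathbb E[x|\hat x]|^2\ge1-D$. Pinsker's inequality bounds the same quantity by $2\rho^2I(x;\hat x)$. Lemma 2(d) therefore gives
$$\liminf_n\tfrac1nI(\boldsymbol x;Y)\ge\frac{1-e^{-\beta\lambda/2}}{2\rho^2}\ge\frac{\beta\lambda}{8\rho^2}=4\tau\lambda,$$
which contradicts (12).

The left side of (13) is thus nonnegative for infinitely many $n$. By (7), (11) and (12), $I_{\rm AIR}\le3\tau\lambda\le C_\rho\tau(1+L\tau)$. ∎

*Upper bound in (4).* By (8) and Jensen's inequality, $I^\star\le\min\{\ln U,\tau\ln(1+\mathsf{snr})\}$. If the hypothesis of Proposition 1 fails, then $\ln U\le C_\rho\tau(1+L\tau)\ln U$. So $c_2=C_\rho\max\{1,\ln U\}$ works in all cases.

*Lower bound in (4).* Use the flat pulse, and put $\mu=\min\{\ln(1+\mathsf{snr}),1+L\tau\}$. By Lemma 1 it suffices to prove $I_L(V)\ge\tau\mu/49$. Taking $q=1$ in (3) gives $I_L(V)\ge\tau(1-e^{-\mu})\ge\tau\mu/(1+\mu)$. This settles the case $\mu\le48$.

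For $\mu>48$, let $m=\lfloor\mu/(2\tau)\rfloor$, so that $1\le m\le L$. Put $\phi=\pi\tau/4$ and
$$q(\omega)=1+\tan^2\phi\,\Big(\frac{\sinh ma}{\sinh a}\Big)^2,\qquad\cosh a=\frac{\cos(\omega/2)}{\cos\phi}.$$
The ratio is a Chebyshev polynomial of the second kind in $\cosh a$. Hence $q\ge1$ is a trigonometric polynomial of degree $m-1$. We need three estimates.

- The maximum of $q$ is at $\omega=0$, where $a\le\sinh a=\tan\phi\le\tau$. Thus $q\le e^{2m\tau}\le1+\mathsf{snr}$.
- In the stopband $a$ is imaginary, and
$$q-1\le\frac{\sin^2\phi}{\sin^2(\omega/2)-\sin^2\phi}\le\frac{2\pi^2\phi^2}{\omega^2}.$$
- For $|\omega|\le\phi$ we have $\sinh a\le\tan\phi$ and $\tanh^2a\ge\frac12\sin^2\phi\ge\tau^2/4$. Thus $q\ge\cosh^2ma\ge e^{m\tau}/4$.

The first two give $\langle qe^{-\sigma}\rangle\le1+\pi^2\tau/8$. The third gives $\langle\ln q\rangle\ge\frac\tau4(m\tau-\ln4)$. By (3) and $m\tau\ge\mu/2-1$,
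$$I_L(V)\ge\tau(m\tau/4-2)\ge\tau\mu/16.$$

Finally, $\min\{1+L\tau,1/\tau\}$ never exceeds $2\sqrt{L+1}$, and it equals $\sqrt{L+1}$ at $\tau=(L+1)^{-1/2}$. This gives (5). ∎

## Appendix C: Proof of Theorem 2

We first prove a converse that needs no band limitation.

**Proposition 2.** *For square QAM, any $V$ as in Section II-A and any detector of memory $L$, there is a polynomial $\Phi$ of degree at most $2L$ such that $p(\omega)=\ln|\Phi(e^{j\omega})|$ satisfies*
$$p\ge0,\qquad\langle(p-\sigma)^+\rangle=10,\qquad I_{\rm AIR}\le\langle p\rangle.$$

*Proof.* If $G\not\equiv0$, take $p=\ln|1+jG/\kappa|$. By continuity, some $\kappa>0$ gives $\langle(p-\sigma)^+\rangle=10$. If $G\equiv0$, take the constant $p$ with this property.

Write $u_k=x_k+b_k$, where $b_k$ is the centroid of the quadrant containing $u_k$. Then $x_k$ is independent of $b_k$, is uniform on an $\frac M2\times\frac M2$ grid, and has variance at most $1/4$. The variational bound $R(D)\ge-1-\ln\sup_\theta\mathbb Ee^{-|x-\theta|^2/D}$ and (6) give
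$$R(D)\ge\min\{\ln U,\ln(1/D)\}-4.\tag{14}$$

A symmetric real variable $\xi$ with $\mathbb E|\xi|\ge1/2$ can be coupled to a uniform $\upsilon\in[-\frac12,\frac12]$ so that $\mathbb E[\xi|\upsilon]=\upsilon$. To do so, draw $|\xi|$ independently and give the sign conditional mean $\upsilon/\mathbb E|\xi|$. The real coordinates of $\boldsymbol b$ and $\boldsymbol w$ have mean moduli $Md/4$ and $1/\sqrt\pi$, both above $1/2$. So there are independent $\frac12$-dithers, jointly with $(\boldsymbol b,\boldsymbol w)$ independent of $\boldsymbol x$, such that
$$\mathbb E[(\boldsymbol b,\boldsymbol w)\,|\,\boldsymbol\upsilon_1,\boldsymbol\upsilon_2]=(\boldsymbol\upsilon_1,\boldsymbol\upsilon_2).$$

Let $\Upsilon_1,\Upsilon_2$ be their DFTs. Resample $\boldsymbol x$ using all frequencies, with
$$\Gamma=\sqrt{|A-G|^2+|B|^2},\qquad N=\frac{(A-G)\Upsilon_1+B\Upsilon_2}{\Gamma},\qquad\gamma=3e^{\min\{p,\sigma\}/2}.$$
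Where $\Gamma=0$, set $N=\Upsilon_1$. Take $\boldsymbol u'=\boldsymbol x'+\boldsymbol b$. Since $\boldsymbol u'$ determines $\boldsymbol x'$, we have $\mathsf H(\boldsymbol u'|\boldsymbol z)\ge\mathsf H(\boldsymbol x'|Y)$, and so
$$n\ln U-\mathsf H(\boldsymbol u'|\boldsymbol z)\le n\ln4+I(\boldsymbol x;Y).\tag{15}$$
Lemma 2(c) gives
$$\limsup_n\tfrac1nI(\boldsymbol x;Y)\le\langle\min\{p,\sigma\}\rangle+\ln(10\pi e)\le\langle p\rangle-5.\tag{16}$$

As $\boldsymbol x'$ and $\boldsymbol x$ have the same law, Lemma 2(a) yields
$$\begin{aligned}\frac1{2n}\mathbb E[Q(\boldsymbol u')-Q(\boldsymbol u)]&=\frac1n\mathrm{Re}\,\mathbb E\big[(\boldsymbol x'-\boldsymbol x)^\dagger\big(\boldsymbol A\boldsymbol x+(\boldsymbol A-\boldsymbol G)\boldsymbol b+\boldsymbol B\boldsymbol w\big)\big]\\&=\langle\Sigma(\gamma\Gamma-\mathrm{Re}\,A)\rangle_n\\&\ge\big\langle\Sigma\big((\gamma-1)\Gamma-|G|\big)\big\rangle_n.\end{aligned}\tag{17}$$
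If the left side is nonnegative for infinitely many $n$, then (7), (15) and (16) finish the proof. This is always the case when $G\equiv0$.

Otherwise the left side is negative for all large $n$. By Cauchy–Schwarz,
$$|G|\le|A-G|+|B||V|\le\Gamma e^{\sigma/2}.$$
Where $p>\sigma$, this gives $(\gamma-1)\Gamma\ge2|G|$. Where $p\le\sigma$, Lemma 2(b) gives $\Sigma|G|\le|G|e^{-p}/9\le\kappa/9$. The last line of (17) is therefore at least $\langle\Sigma|G|\rangle_n-2\kappa/9$. Since it is negative,
$$\langle\Sigma e^p\rangle_n\le\langle\Sigma(1+|G|/\kappa)\rangle_n\le\tfrac14+\tfrac29<1.$$
Lemma 2(d), with (14) and (16), now gives $\min\{\ln U,\langle p\rangle\}-4\le\langle p\rangle-5$. This forces $\ln U<\langle p\rangle$, and (8) completes the proof. ∎

*Upper bound.* Take $p$ from Proposition 2. Since $\sigma=0$ in the stopband, the normalized integral of $p$ there is at most $10$.

Put $\xi=\sin^2(\omega/2)$. For $0<s<1$, the arc $\{\xi\ge s\}$ has logarithmic capacity $\sqrt{1-s}$. Its equilibrium density with respect to $d\omega/2\pi$ is $m_s=\sqrt{\xi/(\xi-s)}\,1_{\{\xi>s\}}$ [18]. Frostman's theorem [19] then says that
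$$\langle m_s\ln|e^{j\omega}-\zeta|\rangle\ge\tfrac12\ln(1-s)\qquad\text{for all }\zeta\in\mathbb C.$$
Reflect the zeros of $\Phi$ into the closed unit disc without changing $p$. The leading coefficient then has modulus $e^{\langle p\rangle}$. Summing over the zeros gives
$$\langle p\rangle\le-L\ln(1-s)+\langle m_sp\rangle.\tag{18}$$

Let $s_0=\sin^2(\pi\tau/2)$, so that $J=-L\ln(1-s_0)\ge Ls_0$. Average (18) over $s\in[s_0,(1+\delta)s_0]$, where $\delta=\frac12(1-s_0)(1+J)^{-2/3}$. The first term is at most
$$J+\frac{2Ls_0\delta}{1-s_0}\le J+(1+J)^{1/3}.$$
On its support, $m_s\le1+\sqrt{2s_0/(\xi-s)}$. Its average over $s$ is therefore at most $1+2\sqrt{2/\delta}\le4/\sqrt\delta$, and it vanishes in the band. So the second term is at most
$$40/\sqrt\delta\le57(1+J)^{1/3}\sec(\pi\tau/2).$$
Together with (8), this proves the upper bound.

*Lower bound.* Take $q=\cosh^2La$, where $\cosh a=\cos(\omega/2)\sec(\pi\tau/2)$. For $L\ge1$ this is a trigonometric polynomial of degree $L$ with leading coefficient $e^J/4$. Hence $\langle\ln q\rangle\ge J-\ln4$, which also holds for $L=0$.

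We have $q\le1$ in the stopband and $q\le e^{2L\tan(\pi\tau/2)}\le1+\mathsf{snr}$ in the band. By (3), the flat pulse has $I_L(V)\ge J-\ln4$. Lemma 1 finishes the proof, since $3+\ln12<6$. ∎

## Appendix D: Proof of Theorem 3

The claimed error is $C\sqrt L$. Let $\tau_1=\frac2\pi\sqrt{(\ln U)/L}$ and $x=\pi\tau/2$. For $\tau\le\tau_1$, the assumption $L\ge\ln^2U$ gives $x<1$ and $Lx^4\le1$. Since $x^2\le2\ln\sec x\le x^2+x^4$ on $[0,1]$,
$$Lx^2\le J\le Lx^2+1.$$

At $\tau=\tau_1$ we have $J\ge\ln U$ and $2L\tan x\le4\sqrt{\ln S}$. Theorem 2 gives
$$\eta\ge\frac{\ln U-6}{\tau_1}\ge\frac\pi2\sqrt{\ln S}-3\pi\sqrt L.$$

For the upper bound, put $\epsilon=1/(2C_{\sqrt3})$ and distinguish three ranges.

- If $\tau\ge\tau_1$, then $\eta\le(\ln U)/\tau_1=\frac\pi2\sqrt{\ln S}$.
- If $\tau\le\epsilon/\sqrt L$, Proposition 1 applies and gives $\eta\le C_{\sqrt3}(1+\sqrt L)$.
- In between, $\sec x\le2$ and $(1+J)^{1/3}\le2+x\sqrt L$. Theorem 2 gives
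$$\eta\le\frac{Lx^2+241+120x\sqrt L}{\tau}\le\frac\pi2\sqrt{\ln S}+\Big(\frac{241}\epsilon+60\pi\Big)\sqrt L.$$

None of these three bounds depends on the SNR. ∎

## Appendix E: Proof of Theorem 4

The lower bound follows from Lemma 1. For the upper bound, fix a transmit filter and a detector, and take $p$ from Proposition 2. Put $\sigma_H=\ln(1+|H|^2)$. We have $\sigma\le\sigma_H+\ln(1+|P|^2)$, and the last term has mean at most $\ln2$. Hence $p\le\sigma_H+f$ for some $f\ge0$ with $\langle f\rangle\le11$.

After reflecting the zeros of $\Phi$ and padding with zeros at the origin, write
$$p=\langle p\rangle+\sum_{i=1}^{2L}\ln|1-\zeta_ie^{-j\omega}|,\qquad|\zeta_i|\le1.$$
Convolve with the Poisson kernel of radius $r=1-\epsilon$, where $\epsilon=\Lambda^{-1/2}$. This kernel is at most $2/\epsilon$ and has first absolute moment $O(\epsilon\ln(2/\epsilon))$. With $f_i=\ln|1-r\zeta_ie^{-j\omega}|$, we obtain, uniformly in $\omega$,
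$$\langle p\rangle+\sum_{i=1}^{2L}f_i\le\sigma_H+O(\sqrt\Lambda\ln\Lambda).\tag{19}$$

Choose one index from each pair $\{2i-1,2i\}$ using independent fair signs $\varepsilon_i$. Let $T$ be the product of the $L$ corresponding factors $1-r\zeta e^{-j\omega}$. Expanding the logarithms gives
$$\sup_\omega\Big|\ln|T|^2-\sum_{i=1}^{2L}f_i\Big|\le\sum_{k\ge1}\frac{r^k}k\Big|\sum_{i=1}^L\varepsilon_i(\zeta_{2i}^k-\zeta_{2i-1}^k)\Big|.$$
The right side has mean at most $2\sqrt L\ln(1/\epsilon)\le\sqrt\Lambda\ln\Lambda$. For some choice of signs, (19) therefore yields
$$|T|^2e^{-\sigma_H}\le\exp\big(-\langle p\rangle+C\sqrt\Lambda\ln\Lambda\big)$$
at every frequency. By (2),
$$I_{\rm AIR}\le\langle p\rangle\le I_L(H)+C\sqrt\Lambda\ln\Lambda.$$
Since $I_L(H)\le I^{\rm G}$, this and (8) prove the theorem. ∎

## References

[1] J. E. Mazo, "Faster-than-Nyquist signaling," *Bell Syst. Tech. J.*, vol. 54, 1975.

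[2] F. Rusek and J. B. Anderson, "Constrained capacities for faster-than-Nyquist signaling," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] Y. G. Yoo and J. H. Cho, "Asymptotic optimality of binary faster-than-Nyquist signaling," *IEEE Commun. Lett.*, vol. 14, 2010.

[4] A. Barbieri, D. Fertonani, and G. Colavolpe, "Time-frequency packing for linear modulations: Spectral efficiency and practical detection schemes," *IEEE Trans. Commun.*, vol. 57, 2009.

[5] D. D. Falconer and F. R. Magee, "Adaptive channel memory truncation for maximum likelihood sequence estimation," *Bell Syst. Tech. J.*, vol. 52, 1973.

[6] F. Rusek and A. Prlja, "Optimal channel shortening for MIMO and ISI channels," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[7] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[8] A. Ganti, A. Lapidoth, and İ. E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

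[9] A. Modenini, F. Rusek, and G. Colavolpe, "Optimal transmit filters for ISI channels under channel shortening detection," arXiv:1310.6265, 2013.

[10] F. Rusek and O. Edfors, "An information theoretic characterization of channel shortening receivers," arXiv:1402.7258, 2014.

[11] S. Hu and F. Rusek, "On the design of channel shortening demodulators for iterative receivers in MIMO and ISI channels," arXiv:1506.07331, 2015.

[12] A. Modenini, "Advanced transceivers for spectrally-efficient communications," Ph.D. thesis, Univ. Parma, arXiv:1406.5685, 2014.

[13] E. Cerci *et al.*, "FTN signaling: Spectral efficiency from BPSK to 16-QAM," arXiv:2610.12066, 2026.

[14] Z. Zhang, G. M. Guvensen, M. Yuksel, and H. Yanikomeroglu, "Achievable information rate for FTN under a reduced complexity BCJR receiver," arXiv:2611.20243, 2026.

[15] M. Rosenblatt, "Some purely deterministic processes," *J. Math. Mech.*, vol. 6, 1957.

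[16] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[17] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[18] B. Simon, *Orthogonal Polynomials on the Unit Circle*. Amer. Math. Soc., 2005.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
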